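# Data Selection for K-means Clustering and the Size of Weak Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many weighted points must be selected from a dataset so that solving $K$-means on the selection gives a $(1+\epsilon)$-approximation for the whole dataset. For $K=1$ the answer is $\Theta(1/\epsilon)$. For larger $K$, it was known to lie between $\Omega(K/\epsilon)$ and $\tilde O(K\epsilon^{-2}\min\{\sqrt K,\epsilon^{-2}\})$. We show that it is $\tilde\Theta(K/\epsilon^2)$ for every $K\ge2$. The upper bound is attained by a polynomial-time sampling algorithm, with no assumptions on cluster sizes, separation or dimension. It can be polynomially smaller than the size that strong coresets require. The lower bound holds in dimension $O(\log^2(1/\epsilon))$, even if the selector knows the optimal clustering and chooses points and weights freely. The upper bound rests on the marginal price of a center, and the lower bound on a one-sided discrepancy estimate.

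## 1 Introduction

A common way to cluster a large dataset is to select a few points, weight them, and run a $K$-means solver on the result. The selection is called a *weak coreset* if its optimal centers are nearly optimal for the full data. Variants of this notion go back to Feldman, Monemizadeh and Sohler [1]. In learning theory, the same question is studied as *data selection*: the learner is a fixed empirical risk minimizer, and one optimizes its training set. Hanneke et al. [2] obtained bounds for mean estimation, linear classification, regression and convex optimization.

For a single cluster, $\lceil1/\epsilon\rceil$ points suffice by a lemma of Inaba et al. [3], and a regular simplex shows that this order is necessary. Taking $K$ distant simplices gives a lower bound of $\Omega(K/\epsilon)$. If the solver were told the cluster of each selected point, $K\lceil1/\epsilon\rceil$ points would also suffice. An ordinary solver, however, is free to regroup the points it receives.

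To our knowledge, the best general upper bound comes from *strong coresets*, which preserve the cost of every set of $K$ centers within a factor $1\pm\epsilon$. These exist with $\tilde O(K\epsilon^{-2}\min\{\sqrt K,\epsilon^{-2}\})$ points [4, 5]. They require $\Omega(K/\epsilon^2)$ points [6], and $\Omega(K/\epsilon^4)$ points when $\epsilon=\Omega(K^{-1/4})$ [7]. These lower bounds do not apply to data selection, where a selection may misjudge many solutions as long as its minimizers are good. Thus the dependence on both $K$ and $\epsilon$ was unresolved.

### 1.1 Our Contributions

We determine both exponents. Let $\phi(C)$ be the cost of a center set $C$ on the data, $\phi^*$ the optimal cost with $K$ centers, and $\phi_S(C)$ the cost on a weighted selection $S$.

**Theorem 1.1 (Upper bound).** Let $0<\epsilon\le1/4$ and $\epsilon\le\eta\le1/2$. For every finite Euclidean dataset, a randomized polynomial-time algorithm selects a weighted subset $S$ of
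$$O\!\left(\frac{K}{\epsilon^2\eta^2}\,\log^3\frac{2K}{\epsilon}\,\log^2\frac2\eta\right)$$
points such that, with probability at least $0.9$, every set $C$ of at most $K$ centers satisfies
$$|\phi_S(C)-\phi(C)|\le\epsilon\,\phi(C)+\eta\,(\phi(C)-\phi^*).\tag{1}$$
In particular, for $\eta=1/2$ and every $\theta\ge0$, each $(1+\theta)$-approximate solution for $S$ is a $(1+8\epsilon+5\theta)$-approximate solution for the data.

**Theorem 1.2 (Lower bound).** There are constants $c,\epsilon_0>0$ with the following property. For every $K\ge2$ and $0<\epsilon\le\epsilon_0$, there is a finite dataset in dimension $O(\log^2(1/\epsilon))$ such that every weighted subset $S$ with
$$|S|\le\frac{cK}{\epsilon^2\log^{11}(1/\epsilon)}$$
has an optimal $K$-means solution $C$ with $\phi(C)>(1+\epsilon)\phi^*$. If $|S|\ge K$, this holds for every optimal solution for $S$.

The worst-case selection size is therefore $\tilde\Theta(K/\epsilon^2)$ for all $K\ge2$. We do not determine the logarithmic factors. Passing from one cluster to two essentially squares the dependence on $1/\epsilon$, and from then on no selection rule improves on importance sampling by more than logarithmic factors in the worst case.

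For $\epsilon$ of order $K^{-1/4}$, weak coresets need $\tilde\Theta(K^{3/2})$ points, whereas strong coresets need $\Omega(K^2)$. Setting $\eta=\epsilon$ in (1) recovers strong coresets of size $\tilde O(K/\epsilon^4)$. By [7], the exponent of $\eta$ in Theorem 1.1 therefore cannot be lowered.

The upper bound is organized around one quantity, the largest average saving $\lambda$ obtainable from extra centers. If $\lambda$ is small, a nearly optimal solution cannot stay far from many tight groups of points. If $\lambda$ is large, most centers of a good solution are confined near fixed locations. The two effects offset each other, and $\lambda$ cancels from our covering bound. For the lower bound, we place one good clustering in competition with many slightly worse ones, and show that every small selection favors a worse one.

Several ingredients come from earlier work. The algorithm is sensitivity sampling [8, 9], in a form close to that of Bansal et al. [10]. They obtain $\tilde O(K/\epsilon^2)$ points for instances that satisfy a stability assumption. Chaining and the distinction between near and far clusters are used in [5, 6, 10]. Deleting a center to prove that centers are well separated is familiar from the study of stable instances [11]. Guarantees for uniform sampling under conditions such as balance and separation appear in [12, 13]. Our addition is Lemma 3.1, which needs no such condition.

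The lower bound uses the phenomenon that a sparse average of functions $u\mapsto|\langle u,y\rangle|$ cannot be nearly constant. This is known from zonoid approximation [14] and subspace sketches [15]. We need the deviation to have a prescribed sign, and we prove that version directly.

## 2 Background and Problem Formulation

Let $\mathcal X$ be a finite multiset in a Euclidean space, and let $\mathbb E_x$ denote the average over $\mathcal X$. With $d(x,C)=\min_{c\in C}\|x-c\|$, put
$$\phi(C)=\mathbb E_x\,d(x,C)^2,\qquad \phi_j^*=\min_{|C|\le j}\phi(C),\qquad\phi^*=\phi_K^*.$$
The *cell* of a center consists of the points nearest to it, with ties broken by a fixed rule. The *mass* of a subset is the fraction of the data it contains. For $c\in C$, let $\operatorname{sep}_C(c)$ be the distance from $c$ to the nearest other point of $C$, or $\infty$ if there is none.

**Definition 2.1 (Weak coreset).** A weighted subset is a nonempty set $S$ of data points with weights $w_x>0$. Its cost function is $\phi_S(C)=\sum_{x\in S}w_x\,d(x,C)^2$. It is a *weak $\epsilon$-coreset* if every minimizer of $\phi_S$ over $|C|\le K$ satisfies $\phi(C)\le(1+\epsilon)\phi^*$.

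We write $\lesssim$ for inequality up to an absolute constant. For a weighted set with centroid $\bar x$, the *centroid identity* states that
$$\sum_xw_x\|x-c\|^2=\sum_xw_x\|x-\bar x\|^2+\Big(\sum_xw_x\Big)\|c-\bar x\|^2.\tag{2}$$
In an optimal solution, each center with a nonempty cell is therefore the centroid of that cell.

We also use three standard facts.

**Lemma 2.2 (Symmetrization and Dudley's bound).** Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$, and let $\mathcal G$ be a class of functions. Suppose that $\|g\|_{L_2(Q_n)}\le\Delta$ for all $g\in\mathcal G$, where $\Delta$ may depend on the sample. If $\mathcal N$ denotes the covering number of $\mathcal G$ in $L_2(Q_n)$, then
$$\mathbb E\sup_{g\in\mathcal G}|Q_ng-Qg|\lesssim\frac1{\sqrt n}\,\mathbb E\left[\Delta+\Delta\int_{n^{-1/2}}^1\sqrt{\log 2\mathcal N(\alpha\Delta)}\,d\alpha\right].$$

**Lemma 2.3 (Uniform convergence for two centers; see [16]).** Draw $N$ independent points from a distribution on the unit ball. The expected supremum, over pairs of centers in that ball, of the absolute difference between empirical and population cost is $O(N^{-1/2})$, uniformly in the dimension.

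**Lemma 2.4 (Gaussian matrices [17]).** For $s\le d$ and $u>0$, all singular values of a $d\times s$ standard Gaussian matrix lie within $\sqrt s+u$ of $\sqrt d$, with probability at least $1-2e^{-u^2/2}$.

## 3 Algorithmic Solution

If $\phi^*=0$, the data has at most $K$ distinct points, and we select them with their masses as weights. Otherwise we use the following procedure. Its first step takes polynomial time for an absolute constant $\kappa$, for example by [18].

> **Algorithm 1: Data selection for $K$-means**
>
> **Input:** a dataset $\mathcal X$, the number of clusters $K$, and a sample size $n$.
>
> 1. Compute a set $B$ of at most $K$ centers with $\phi(B)\le\kappa\phi^*$. Let $b(x)$ be the center of $x$, and let $p_b$ be the mass of the cell of $b$. Discard centers with empty cells.
> 2. Set
> $$\sigma_b^2=\mathbb E_x\big[\|x-b\|^2\mid b(x)=b\big]+\frac{\phi(B)}{Kp_b},\qquad r(x)^2=\|x-b(x)\|^2+\sigma_{b(x)}^2,\qquad R=\mathbb E_x\,r(x)^2.$$
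> 3. Draw $x_1,\dots,x_n$ independently from the distribution $Q$ on $\mathcal X$ proportional to $r(x)^2$.
>
> **Output:** the points $x_i$ with weights $w_i=R/(n\,r(x_i)^2)$, adding the weights of repeated points.

For the analysis, rescale so that $\phi^*=1$. Define the *price of a center* by
$$\lambda=\max\left\{\frac1K,\ \max_{t\ge1}\frac{1-\phi^*_{K+t}}{t}\right\}\in[1/K,1].$$
The algorithm does not need to know $\lambda$. The next two lemmas describe the consequences of a high price and a low price.

**Lemma 3.1 (Confined centers).** There is a set $A$ of at most $2K$ points such that every $C$ with $|C|\le K$ satisfies
$$\sum_{c\in C}\min\left\{1,\frac{d(c,A)^2}{\operatorname{sep}_C(c)^2}\right\}\le\frac{200\,\phi(C)}\lambda.$$

**Lemma 3.2 (Distant cells).** Let $\rho\ge5\sqrt{\lambda K}$ and $|C|\le K$, and put $J=\{b\in B:d(b,C)>\rho\sigma_b\}$. Then
$$\sum_{b\in J}p_b\,d(b,C)^2\le4(\phi(C)-1).$$

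We will take $\rho$ of order $\sqrt{\lambda K}/\eta$. Lemma 3.2 charges the points with $d(b(x),C)>\rho\,r(x)$ to the excess cost of $C$. Describing $C$ on the remaining points takes about $\rho^2$ times the sum in Lemma 3.1, which is of order $K\phi(C)/\eta^2$. Full proofs are in the Supplement.

## 4 Hard Instances

The construction has three stages. The first gives a set on which every small selection has a noticeably smaller optimal $2$-means cost than the set itself.

**Lemma 4.1 (Every small selection overfits).** Let $\gamma>0$ be sufficiently small, and let $\ell=\log(1/\gamma)$. There is a finite set $Y=-Y$ of unit vectors in dimension $d=O(\ell^2)$ with the following properties.

1. Its optimal $2$-means cost is $1-\mu$, where $1/(2d)\le\mu\le1/2$.
2. For some integer $n_0\gtrsim\gamma^{-2}\ell^{-7}$, every weighted subset with total weight one and at most $n_0$ points has optimal $2$-means cost at most $1-\mu-2\gamma$.

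The second stage turns this error in value into an error in the solution. Form the two-layer set
$$W=\{-\tau,\tau\}\times Y,\qquad\tau^2=\mu+\gamma.$$
The layer centroids $o_\pm=(\pm\tau,0)$ have cost $1$. Splitting $W$ according to the best partition of $Y$ costs $1+\gamma$.

**Lemma 4.2 (Good solutions separate the layers).** Suppose that $C$ consists of $j$ centers with nonempty cells in $W$. Let $\phi_W(C)$ be its average cost on $W$, and define
$$e(C)=\phi_W(C)-1+(\mu+\gamma/2)(j-2).$$
Then $e(C)\ge0$. If $e(C)\le\gamma\tau^2/50$, then $j=2$, the cells are exactly the two layers, and their centers $c_\pm$ satisfy $\|c_\pm-o_\pm\|^2\le2e(C)$.

On a small selection, Lemma 4.1 gives a split along $Y$ of cost at most $1-\gamma$, so the solver rejects the good solutions. The third stage places $\lfloor K/2\rfloor$ copies of $W$ far apart. The last term of $e(C)$ accounts for moving centers between copies.

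# Supplement

## A. Proof of Theorem 1.1

Throughout this section, $\phi^*=1$. Thus $\phi(C)\ge1$ whenever $|C|\le K$. The definitions in Algorithm 1 give
$$2\le R\le3\phi(B)\le3\kappa,\qquad p_b\sigma_b^2\ge\phi(B)/K\ge1/K.$$

### A.1 Proof of Lemma 3.1

If $\lambda=1/K$, any single point serves as $A$, because the sum is at most $K$. Otherwise $\phi^*_{K+t}=1-\lambda t$ for some $1\le t\le1/\lambda<K$. Let $A$ be an optimal set of $K+t$ distinct centers. Write $\pi_a$ for the mass of the cell of $a$, and $s_a=\operatorname{sep}_A(a)$.

Call $a$ *cheap* if $\pi_as_a^2<\lambda$. We claim that fewer than $3t$ centers are cheap. Join each center to one nearest neighbor. Every subgraph of this graph has at most as many edges as vertices, so the graph is $3$-colorable. If $3t$ centers were cheap, $t$ of them would share a color. Delete these, and assign each of their cells to the chosen neighbor, which survives. By (2), the cost rises by less than $\lambda t$. This leaves $K$ centers of cost less than $1$, a contradiction.

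Now fix $C$, and put $\delta_a=d(a,C)$ and $U=\phi(C)/\lambda\ge t$. The triangle inequality gives $\sum_a\pi_a\delta_a^2\le2\phi(A)+2\phi(C)\le4\phi(C)$. Hence
$$\sum_{a\text{ not cheap}}\delta_a^2/s_a^2\le4U.\tag{3}$$

Call $a$ *matched* if it is not cheap and $\delta_a<s_a/4$. Its *partner* is a nearest center in $C$. By (3), at least $K+t-3t-64U$ points of $A$ are matched. The open balls of radius $s_a/2$ around the points $a\in A$ are disjoint, so the partners are distinct. At most $2t+64U\le66U$ centers of $C$ are therefore not partners.

Suppose that the partner $c$ of $a$ has $\operatorname{sep}_C(c)<s_a/4$. Then the ball around $a$ contains a second center of $C$, and this center is not a partner. By disjointness, there are at most $66U$ such $c$.

Every remaining partner contributes at most $16\delta_a^2/s_a^2$ to the sum. By (3), these contributions total at most $64U$. The whole sum is at most $196U$. ∎

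### A.2 Proof of Lemma 3.2

Write $D_b=d(b,C)$. For every $x$ we have $d(x,C)^2\ge D_b^2-2D_b\|x-b\|$. For $b\in J$, reassigning the entire cell of $b$ from $C$ to $b$ therefore saves at least
$$p_b(D_b^2-2D_b\sigma_b-\sigma_b^2)\ge p_bD_b^2/2,$$
where we used $\rho\ge5$. Also $p_bD_b^2\ge\rho^2/K\ge4\lambda$. With $\Sigma=\sum_{b\in J}p_bD_b^2$, the definition of $\lambda$ gives
$$1-\Sigma/4\le1-\lambda|J|\le\phi(C\cup J)\le\phi(C)-\Sigma/2.$$
Rearranging proves the lemma. ∎

### A.3 Decomposing the cost

Fix $\rho=72\sqrt{\lambda K}/\eta$. The sample size in the theorem satisfies $n\ge K\log(2K)$ and $n\ge K/\eta^2$. In particular, $\rho\le72\sqrt n$.

For a center set $C$, put
$$D_b=d(b,C),\qquad G_C(x)=d(x,C)^2-D_{b(x)}^2.$$
The triangle inequality gives
$$|G_C(x)|\le r(x)\big(r(x)+2D_{b(x)}\big),\qquad\sum_bp_bD_b^2\le2\phi(B)+2\phi(C)\le4\kappa\phi(C).\tag{4}$$
Call $x$ *near* if $D_{b(x)}\le\rho\,r(x)$, and *far* otherwise. We estimate separately the three terms of
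$$d(x,C)^2=D_{b(x)}^2+G_C(x)\mathbf 1\{x\text{ far}\}+G_C(x)\mathbf 1\{x\text{ near}\}.\tag{5}$$
The *error* of a term is the absolute difference between its weighted sum over the sample and its average over $\mathcal X$.

**The first term.** Let $\hat p_b$ be the total sample weight in the cell of $b$, and let $\xi=\max_b|\hat p_b/p_b-1|$. The ratio $\hat p_b/p_b$ is an average of $n$ independent nonnegative variables. Each has mean one and is at most $R/(p_b\sigma_b^2)\le3K$, so its variance is at most $3K$. Bernstein's inequality and a union bound yield
$$\mathbb E\,\xi\lesssim\sqrt{K\log(2K)/n}.\tag{6}$$
By (4), the error of the first term is at most $4\kappa\xi\,\phi(C)$.

**The second term.** A far point has $b(x)\in J$ and $|G_C(x)|\le3D_{b(x)}^2/\rho$. If $\xi\le1$, Lemma 3.2 bounds the error by
$$\frac3\rho\sum_{b\in J}(p_b+\hat p_b)D_b^2\le\frac{36}\rho(\phi(C)-1)\le\frac\eta2(\phi(C)-1).\tag{7}$$

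**The third term.** Its error equals $R\,|Q_ng_C-Qg_C|$, where
$$g_C(x)=G_C(x)\mathbf 1\{x\text{ near}\}/r(x)^2.$$
We control it by a covering argument.

### A.4 Covering the near points

**Lemma A.1.** For every $L\ge1$,
$$\mathbb E\sup_{|C|\le K,\ \phi(C)\le L}|Q_ng_C-Qg_C|\lesssim\frac L\eta\sqrt{\frac{K\log^3n}n}.$$

*Proof.* Fix the sample and $\alpha\in[n^{-1/2},1]$. Write $r_i=r(x_i)$ and $b_i=b(x_i)$. Let $Z=\{x_1,\dots,x_n\}\cup B\cup A$, with $A$ from Lemma 3.1, so that $|Z|\le4n$. We assign a short code to each $C$ with $\phi(C)\le L$, and show that equal codes give close functions.

**Step 1: Sketching a point.** We use the classical perceptron argument. Given a point $c$, an *anchor* $z_0\in Z$ and a *step* $\theta>0$, start with $v=c-z_0$. As long as some unit vector $u=\pm(z-z_0)/\|z-z_0\|$ with $z\in Z\setminus\{z_0\}$ has $\langle v,u\rangle>\theta$, record $z$ and the sign, and replace $v$ by $v-\theta u$.

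Each update lowers $\|v\|^2$ by at least $\theta^2$. The resulting list, called the *sketch*, therefore has at most $\|c-z_0\|^2/\theta^2$ entries. Two points $c,c'$ with the same anchor, step and sketch satisfy
$$|\langle c-c',z-z_0\rangle|\le2\theta\|z-z_0\|\qquad(z\in Z).\tag{8}$$

Suppose in addition that $z_0$ is a nearest point of $Z$ to $c$, a choice also used in terminal embeddings [19], and that $\|c-z_0\|$ and $\|c'-z_0\|$ differ by at most $\theta$. Then $\|c-z_0\|\le\|c-z\|$ and $\|z-z_0\|\le2\|c-z\|$. Expanding both squares around $z_0$ and applying (8) gives
$$\big|\|c-z\|^2-\|c'-z\|^2\big|\le10\,\theta\|c-z\|+\theta^2\qquad(z\in Z).\tag{9}$$

**Step 2: The code.** Label the centers of $C$, and write $c(z)$ for the center nearest to $z$. Call a near sample $x_i$ *contested* if $c(x_i)\ne c(b_i)$. In that case we say that it *involves* these two centers. A center $c$ is *active* if some contested sample involves it. For an active center, let $r_c$ be the least $r_i$ among those samples.

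The code of $C$ has three parts.

1. It records $|C|$ and the label of $c(b)$ for every $b\in B$.
2. For every $b$, it records whether the cell of $b$ contains a near sample. If so, it records the index of such a sample with the least $r_i$, whose value we call $r_b$. It also records the integer $h_b=\lfloor D_b/r_b\rfloor+1$, and the sketch of $c(b)$ with anchor $b$ and step $\alpha h_br_b$.
3. For every center $c$, it records whether $c$ is active. If so, it records an index attaining $r_c$, a nearest point $z_c\in Z$, the integer $\lfloor\|c-z_c\|/(\alpha r_c)\rfloor$, and the sketch of $c$ with anchor $z_c$ and step $\alpha r_c$.

**Step 3: Counting codes.** In part 2 we have $h_b\le\rho+1$ and $D_b\le h_br_b\le D_b+r_b$. Each sketch there has at most $\alpha^{-2}$ entries.

Let $c$ be active, and let $x_i$ attain $r_c$. Both centers involved in $x_i$ lie within $(\rho+1)r_c$ of it. Hence $d(c,Z)\le(\rho+1)r_c$ and $\operatorname{sep}_C(c)\le2(\rho+1)r_c$. Since $A\subseteq Z$, it follows that
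$$\frac{d(c,Z)}{r_c}\le2(\rho+1)\min\left\{1,\frac{d(c,A)}{\operatorname{sep}_C(c)}\right\}.$$
By Lemma 3.1, the total length of the sketches in part 3 is at most
$$\frac{4(\rho+1)^2}{\alpha^2}\cdot\frac{200L}\lambda\lesssim\frac{KL}{\eta^2\alpha^2}.$$
The code has $O(K)$ further entries, including separators, and every entry takes $O(n)$ possible values. Thus
$$\log(\text{number of codes})\lesssim\frac{KL\log n}{\eta^2\alpha^2}.\tag{10}$$

**Step 4: Equal codes give close functions.** Let $C$ and $C'$ have the same code. The near samples in the cell of $b$ are exactly those with $r_i\ge r_b$, so they are the same for $C$ and $C'$. Fix a near sample $x_i$ and put $b=b_i$. Let $c_j=c(x_i)$ and $c_l=c(b)$ in $C$. By part 1, $c_l'$ is nearest to $b$ in $C'$. Consequently,
$$G_{C'}(x_i)-G_C(x_i)\le\big(\|x_i-c_j'\|^2-\|x_i-c_j\|^2\big)-\big(\|b-c_l'\|^2-\|b-c_l\|^2\big).$$

If $j=l$, the right side equals $2\langle c_l-c_l',x_i-b\rangle$. By part 2 and (8), it is at most $4\alpha r_i(D_b+r_i)$.

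If $j\ne l$, both centers are active and have steps at most $\alpha r_i$. Apply (9) to each bracket, using $\|x_i-c_j\|\le D_b+r_i$ and $\|b-c_l\|=D_b$. The right side is then at most $20\alpha r_i(D_b+r_i)$.

Exchange the roles of $C$ and $C'$, and write $D'_b=d(b,C')$. For every $i$ we obtain
$$|g_C(x_i)-g_{C'}(x_i)|\le20\alpha\left(1+\frac{D_{b_i}+D'_{b_i}}{r_i}\right).$$
Moreover, by (4),
$$\frac1n\sum_i\frac{D_{b_i}^2}{r_i^2}=\frac1R\sum_b\hat p_bD_b^2\lesssim(1+\xi)L,$$
and the same holds for $C'$. Let $\Delta$ be a sufficiently large constant multiple of $\sqrt{(1+\xi)L}$. Then $\|g_C-g_{C'}\|_{L_2(Q_n)}\le\alpha\Delta$. The first bound in (4) also gives $\|g_C\|_{L_2(Q_n)}\le\Delta$.

It follows that (10) bounds $\log\mathcal N(\alpha\Delta)$. By (6), $\mathbb E\Delta\lesssim\sqrt L$. Lemma 2.2 completes the proof. ∎

### A.5 Completing the proof

Solutions of large cost need no covering argument. We have $\sum_iw_ir_i^2=R=\mathbb E_x\,r(x)^2$. When $\xi\le1$, (4) and Cauchy–Schwarz therefore bound the error of the third term of (5) by $O(\sqrt{\phi(C)})$. This is at most $\frac\eta2(\phi(C)-1)$ once $\phi(C)\ge L_0$, for a suitable power of two $L_0=O(\eta^{-2})$.

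For the other solutions, define
$$\Gamma=\sum_{L=2,4,\dots,L_0}\frac RL\ \sup_{|C|\le K,\ \phi(C)\le L}|Q_ng_C-Qg_C|.$$
If $\phi(C)\le L_0$, the error of the third term is at most $2\Gamma\phi(C)$. By (6) and Lemma A.1,
$$\mathbb E[4\kappa\xi+2\Gamma]\lesssim\frac{\log(2/\eta)}\eta\sqrt{\frac{K\log^3n}n}.$$
For the stated sample size, with a sufficiently large constant, this expectation is at most $\epsilon/10$. By Markov's inequality, $4\kappa\xi+2\Gamma\le\epsilon$ with probability at least $0.9$. On this event $\xi\le1$, and adding the three errors proves (1).

Finally, take $\eta=1/2$. Applying (1) to an optimal solution for the data shows that the optimum for $S$ is at most $1+\epsilon$. If $C$ is $(1+\theta)$-approximate for $S$, then
$$1-\epsilon+(\tfrac12-\epsilon)(\phi(C)-1)\le\phi_S(C)\le(1+\theta)(1+\epsilon).$$
Since $\epsilon\le1/4$, this gives $\phi(C)\le1+8\epsilon+5\theta$. ∎

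## B. Proof of Theorem 1.2

We first record a consequence of (2). Let $y$ be a centered random unit vector, and let $H$ be an event of probability $a\in(0,1)$. Assigning $H$ and its complement to their respective centroids costs
$$1-\frac{\|\mathbb E[y\mathbf 1_H]\|^2}{a(1-a)}.\tag{11}$$

### B.1 Proof of Lemma 4.1

Put $N=\lceil\gamma^{-3}\rceil$, $q=\lceil3\ell\rceil$ and $d=\lceil c_1\ell^2\rceil$, where $c_1$ is a large constant. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, let $g$ be a standard Gaussian vector in $\mathbb R^d$, and put $m=\mathbb E|u_1|$. From $m\,\mathbb E\|g\|=\sqrt{2/\pi}$ and $\mathbb Eu_1^2=1/d$, we get
$$1/(2d)\le m^2\le1/d.$$

**Step 1: Two centers cost at least $1-m^2$ on the sphere.** Up to rotation, a nontrivial partition by two centers consists of a cap $\{u_1>s\}$, with $0\le s<1$, and its complement. The density of $|u_1|$ is $f(s)=f(0)(1-s^2)^{(d-3)/2}$. Define
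$$P(s)=\int_0^sf(x)\,dx,\qquad I(s)=\frac1m\int_s^1xf(x)\,dx=(1-s^2)^{(d-1)/2}.$$
By (11), the partition costs at least $1-m^2I^2/(1-P^2)$. It suffices to show that $I^2+P^2\le1$.

We have $(I^2+P^2)'=2fh$, where $h=P-sI/m$. Furthermore $h(0)=0$, and
$$h'(s)=(1-s^2)^{(d-3)/2}\left[f(0)-\frac{1-s^2}m+\frac{s^2f(0)}{m^2}\right].$$
The bracket is increasing. Thus $h'$, and hence $h$, can change sign only from negative to positive. The maximum of $I^2+P^2$ on $[0,1]$ is therefore attained at an endpoint, where its value is $1$.

**Step 2: Choosing $Y$.** Draw $y_1,\dots,y_N$ independently from the sphere, by normalizing Gaussian vectors. For small $\gamma$, each of the following events has probability at least $3/4$.

- **(a)** The optimal $2$-means cost of $\{y_1,\dots,y_N\}$ is at least $1-m^2-\gamma$. This follows from Step 1, Lemma 2.3 and Markov's inequality.
- **(b)** Every $z\in\mathbb R^N$ with at most $2q$ nonzero entries satisfies $\|\sum_iz_iy_i\|^2\ge\|z\|^2/2$. Indeed, by Lemma 2.4, every choice of $2q$ of the Gaussian vectors has all singular values in $[0.9\sqrt d,1.1\sqrt d]$, except with total probability at most $2N^{2q}e^{-d/800}$. After normalization, the squared singular values are at least $(0.9/1.1)^2>1/2$.

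Fix an outcome satisfying both. Let $Y=\{\pm y_1,\dots,\pm y_N\}$, and let $1-\mu$ be its optimal $2$-means cost. The cost of $C$ on $Y$ is the average of the costs of $C$ and $-C$ on $\{y_i\}$. Hence (a) gives $\mu\le m^2+\gamma\le1/2$.

Consider any weighting of $Y$ with total weight one. Let $w_i$ be the combined weight of $\pm y_i$, and define
$$F(v)=\sum_iw_i|\langle v,y_i\rangle|.$$
For a unit vector $v$, the two centers $\pm F(v)v$ have weighted cost $1-F(v)^2$. The average of $F$ over the sphere is $m$. Taking uniform weights shows that $\mu\ge m^2$, which proves property 1.

**Step 3: A test function.** Let $n=n_0=\lfloor c_2\gamma^{-2}\ell^{-7}\rfloor$ for a small constant $c_2$. Suppose that at most $n$ of the weights are nonzero, and relabel so that they are among $w_1,\dots,w_n$. Write
$$\max_{\|v\|=1}F(v)=m(1+M),\qquad M\ge0.$$
We will show that
$$M\gtrsim\ell^{-3/2}n^{-1/2}.\tag{12}$$
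We may assume that $M\le1$. With $\omega^2=16\ell$, define
$$V=m(1+M)\|g\|-F(g),\qquad\Psi=\sum_{i=1}^n\cos(\omega\langle g,y_i\rangle).$$
Since $F\le1$ on the sphere, we have $0\le V\le\|g\|$. Also $\mathbb EV=M\sqrt{2/\pi}\le M$.

We first bound $\mathbb E[V\Psi]$ from below. Two integrations by parts and the Riemann–Lebesgue lemma give, as $\omega\to\infty$,
$$\mathbb E\big[|g_1|\cos(\omega g_1)\big]=-\frac{\sqrt{2/\pi}+o(1)}{\omega^2}\le-\frac1{2\omega^2}.$$
For unit vectors $y,y'$ with inner product $s$, conditioning on $\langle g,y\rangle$ gives
$$\Big|\mathbb E\big[|\langle g,y\rangle|\cos(\omega\langle g,y'\rangle)\big]\Big|\le e^{-\omega^2(1-s^2)/2}.\tag{13}$$
The right side is at most $\gamma^4$ when $s^2\le1/2$. By (b), this covers every pair $y_i,y_j$ with $i\ne j$. Therefore
$$\mathbb E[F(g)\Psi]\le-\frac1{2\omega^2}+n\gamma^4.$$

Next, $m\|g\|=\mathbb E_u|\langle g,u\rangle|$, and $\Pr(\langle u,y_i\rangle^2>1/2)\le2e^{-d/4}\le\gamma^4$. Averaging (13) over $u$ gives $|\mathbb E[m\|g\|\Psi]|\le2n\gamma^4$. Since $n\le\gamma^{-2}$, we conclude that for small $\gamma$,
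$$\mathbb E[V\Psi]\ge\frac1{2\omega^2}-5n\gamma^4\ge\frac1{64\ell}.\tag{14}$$

**Step 4: The test function is rarely large.** Expand each cosine into complex exponentials. Then $\mathbb E\Psi^{2q}$ is a nonnegative combination of terms $\exp(-\omega^2\|\sum_iz_iy_i\|^2/2)$, where $z$ is an integer vector with at most $2q$ nonzero entries. By (b), each term is at most $\exp(-\omega^2\|z\|^2/4)$. This is the corresponding term in the expansion of $\mathbb E\tilde\Psi^{2q}$, where
$$\tilde\Psi=\sum_{i=1}^n\cos(\omega\zeta_i/\sqrt2)$$
and the $\zeta_i$ are independent standard Gaussians.

The variable $\tilde\Psi$ is a sum of independent terms in $[-1,1]$, and its mean is $n\gamma^4\le1$. Hoeffding's inequality gives $\|\Psi\|_{2q}\le\|\tilde\Psi\|_{2q}\lesssim\sqrt{qn}$. By Markov's inequality, there is $0<T\lesssim\sqrt{\ell n}$ with $\Pr(\Psi>T)\le e^{-2q}\le\gamma^6$.

Using $V\ge0$, $\Psi\le n$ and Cauchy–Schwarz, we obtain
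$$\mathbb E[V\Psi]\le T\,\mathbb EV+n\sqrt{\mathbb EV^2}\,\gamma^3\le TM+\gamma\sqrt d.$$
Since $\gamma\sqrt d=o(1/\ell)$, comparison with (14) proves (12).

Finally, the weighted subset has optimal $2$-means cost at most
$$1-m^2(1+M)^2\le1-\mu+\gamma-M/d.$$
By (12), $M/d\gtrsim\ell^{-7/2}n^{-1/2}\ge\gamma/\sqrt{c_2}$. For sufficiently small $c_2$ we get $M/d\ge3\gamma$, which proves property 2. ∎

### B.2 Proof of Lemma 4.2

In this proof, averages are over $W$. The set $W$ is centered, and all its points have squared norm $1+\tau^2$.

Consider a cell $H$ that contains fractions $a_+$ and $a_-$ of the two layers. Its mass is $a=(a_++a_-)/2$. Put
$$v=\tfrac12\big[a_+(1-a_+)+a_-(1-a_-)\big].$$
Then $a(1-a)=(a_+-a_-)^2/4+v$ and $v/a\ge1-\max\{a_+,a_-\}$. By (11), every subset $H'\subseteq Y$ of mass $a'$ satisfies $\|\mathbb E_y[y\mathbf 1_{H'}]\|^2\le\mu a'(1-a')$. Applying this in each layer and using convexity,
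$$\|\mathbb E_x[x\mathbf 1_H]\|^2\le\tau^2\frac{(a_+-a_-)^2}4+\mu v=\tau^2a(1-a)-\gamma v.$$

Divide by $a$ and sum over the $j$ cells. If cell $i$ has mass $a_i$, centroid $\bar x_i$ and center $c_i$, then (2) yields
$$\phi_W(C)\ge1-\tau^2(j-2)+\gamma\sum_i\big(1-\max\{a_{i,+},a_{i,-}\}\big)+\sum_ia_i\|c_i-\bar x_i\|^2.\tag{15}$$
For $j=1$, this gives $\phi_W(C)\ge1+\tau^2$. For $j\ge2$, the maxima sum to at most $2$, so $\phi_W(C)\ge1-\mu(j-2)$. In all cases,
$$e(C)\ge\gamma|j-2|/2.$$

Now suppose that $e=e(C)\le\gamma\tau^2/50$. Since $\tau\le1$, we have $j=2$. Name the cells so that $a_{1,+}\ge a_{1,-}$, and let $\beta=1-a_{1,+}+a_{1,-}$. Inequality (15) becomes
$$e\ge\gamma\beta+\sum_ia_i\|c_i-\bar x_i\|^2.$$
Thus $\beta\le\tau^2/50$. Each cell differs from its layer by a set of mass $\beta/2$, so $a_i\ge0.49$.

Every point of $W$ is within $\sqrt5$ of both $o_+$ and $o_-$. Each $\bar x_i$ is therefore within $\sqrt5\,\beta/(2a_i)\le3\beta$ of its layer centroid. Also $\|c_i-\bar x_i\|\le2\sqrt e$. As $\gamma\le\tau^2$, the distance from each center to its layer centroid is at most
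$$3\beta+2\sqrt e<\tau^2/2.$$

A point of $W$ is at distance $1$ from its own layer centroid, and at distance $\sqrt{1+4\tau^2}\ge1+\tau^2$ from the other. Hence the cells are exactly the layers. By (2), $e=\frac12(\|c_+-o_+\|^2+\|c_--o_-\|^2)$, which proves the last claim. ∎

### B.3 Completing the proof

Let $\gamma=c_3\,\epsilon\log^2(1/\epsilon)$ and $e_0=\gamma\tau^2/50$. Since $\tau^2\ge1/(2d)$ and $d=O(\log^2(1/\epsilon))$, a sufficiently large constant $c_3$ ensures that $e_0\ge2\epsilon$ for all small $\epsilon$. Lemma 4.1 then gives
$$n_0\gtrsim\frac1{\epsilon^2\log^{11}(1/\epsilon)}.$$

Put $k=\lfloor K/2\rfloor$. The dataset consists of $k$ translates of $W$, together with one isolated point if $K$ is odd. Place these pieces in $\mathbb R^{d+1}$ at mutual distances greater than $2\sqrt{2k|W|}$. Rescale the objective so that each point has mass $1/|W|$. The layer centroids and the isolated point show that $\phi^*\le k$.

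Let $S$ be a weighted subset with $|S|\le kn_0/2$. If $|S|<K$, take the optimal solution $C=S$. Otherwise, let $C$ be any optimal solution for $S$. In the second case, a solution with fewer than $K$ nonempty cells could be strictly improved. So in both cases, every center of $C$ is the centroid of a nonempty cell of $S$.

Suppose for a contradiction that $\phi(C)\le(1+\epsilon)\phi^*\le(1+\epsilon)k$. Every data point is then within $\sqrt{2k|W|}$ of its center, so no cell meets two pieces. Let $C_i$ be the set of centers serving the $i$th copy of $W$. The isolated point, if present, uses a center of its own, so $\sum_i|C_i|\le2k$. Consequently,
$$\sum_{i=1}^ke(C_i)\le\phi(C)-k\le\epsilon k.\tag{16}$$

At least $k/2$ copies contain at most $n_0$ selected points. We claim that each of them has $e(C_i)>e_0$.

If not, Lemma 4.2 shows that $C_i=\{c_+,c_-\}$ separates the layers of that copy. Normalize the selected weights in the copy to sum to one. Every point is at distance exactly $1$ from its layer centroid, and $c_\pm$ are the centroids of the selected points in the two layers. By (2), the cost of $C_i$ on these selected points is at least
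$$1-\max_\pm\|c_\pm-o_\pm\|^2\ge1-2e_0>1-\gamma.$$

On the other hand, project these points onto $Y$ and apply Lemma 4.1. Placing the resulting two centers in the hyperplane midway between the layers gives cost at most
$$\tau^2+1-\mu-2\gamma=1-\gamma.$$
Substituting them for $C_i$ strictly lowers $\phi_S$. This contradicts the optimality of $C$ and proves the claim.

All terms in (16) are nonnegative by Lemma 4.2. Their sum therefore exceeds $ke_0/2\ge\epsilon k$, which contradicts (16). Hence $\phi(C)>(1+\epsilon)\phi^*$. Since $k\ge K/3$, the theorem follows. ∎
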